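# Diverse decisions on a budget: which credal sets make them hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric-based budgeted decision rule of Nakharutai, Destercke and Troffaes returns the $k$ most diverse acts, with distances measured by upper expectations over a credal set. We ask which credal sets allow this rule to be approximated arbitrarily well. The answer depends on one integer, which we call vacuity: the largest number of parts into which an event can be split so that each part keeps half of its upper probability. Consider any family of belief functions, probability intervals, distorted probabilities, or mixtures of these. If its vacuity is bounded, there is a polynomial-time approximation scheme, whatever the number of states. Otherwise, the greedy ratio $1/2$ is optimal under the exponential time hypothesis. For every finite $r\ge2$, this dichotomy fails for $r$-monotone lower probabilities.

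**Keywords:** Imprecise probabilities · Decision · Diversity · Belief functions · Approximation.

## 1 Introduction

Under severe uncertainty, cautious rules such as maximality may return more acts than a decision maker can inspect. Nakharutai, Destercke and Troffaes [15] therefore introduced budgeted rules, which return at most $k$ acts. Their regret-based rule has an efficient algorithm and was developed further in [16]. Their metric-based rule maximises the sum of the distances $\overline{\mathbb E}(|a-b|)$ between the retained acts. For this rule they gave a greedy algorithm, which performed well in their experiments.

The underlying optimisation problem is known as max-sum dispersion. In any metric space, the greedy algorithm attains half of the optimum [5], and this cannot be improved if planted cliques are hard to find [6]. Approximation schemes are known in bounded dimension [11], in bounded doubling dimension [8], and for distances of negative type [9]. For credal sets, the first two results require a bounded number of states. The third, as we will show, applies precisely to belief functions whose focal sets have at most two states.

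Here, however, the metric is produced by an uncertainty model. It is then natural to ask which kinds of imprecision make the rule hard. We answer this for every family drawn from a class containing most of the models in common use. For instance, the pari-mutuel model has an approximation scheme however large its fixed parameter, whereas the linear-vacuous model is as hard as a general metric however small its positive parameter.

Section 2 fixes the notation, and Section 3 defines vacuity and states the dichotomy. Sections 4 and 5 prove its two halves. The main step is Theorem 3: under bounded vacuity, the distance is uniformly close to an inner product of bounded vectors. Section 6 compares the result with negative type and shows where the dichotomy fails.

## 2 Preliminaries and definitions

Let $\mathcal X=\{x_1,\dots,x_m\}$ be a set of states, and let $\mathcal P$ be a credal set on $\mathcal X$, with upper expectation $\overline{\mathbb E}$ and upper probability $\overline P$. For acts $a,b\colon\mathcal X\to\mathbb R$, write
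$$\|a\|:=\overline{\mathbb E}(|a|),\qquad d(a,b):=\|a-b\|.$$
Given a set $A$ of $n$ acts and a budget $2\le k\le n$, the rule $D^k_{MS}$ of [15] returns a set $S\subseteq A$ of size $k$ that maximises
$$MS(S):=\sum_{\{a,b\}\subseteq S}d(a,b).$$
It is meant to be applied after dominated acts have been removed. Recall that $a$ is *maximal* in $A$ if $\overline{\mathbb E}(a-b)\ge0$ for all $b\in A$.

**Definition 1.** *A credal set is a* pari-mutuel mixture *if it consists of all probabilities dominated by*
$$\overline P(B)=\sum_j\lambda_j\min\{1,\nu_j(B)\},\tag{1}$$
*where the finitely many weights $\lambda_j>0$ sum to one, and each $\nu_j$ is a measure with $\nu_j(\mathcal X)\ge1$.*

Replacing each $\nu_j(x)$ by $\min\{1,\nu_j(x)\}$ does not change (1), so we always assume $\nu_j(x)\le1$. Functions of the form (1) are submodular, and are called decomposable in [17]. By submodularity, the upper expectation is a Choquet integral [3,10]:
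$$\|a\|=\int_0^\infty\overline P(|a|>t)\,dt.\tag{2}$$

The class is closed under mixing upper probabilities, and contains the following models.

- *Belief functions*, including possibility distributions. Take $\nu_j$ to be the counting measure on the $j$th focal set.
- *Probability intervals* $l\le p\le u$. Here $\overline P(B)=l(B)+\min\{1-l(\mathcal X),(u-l)(B)\}$.
- *Distorted probabilities* $\overline P=g\circ P_0$, where $g$ is concave and non-decreasing, $g(0)=0$ and $g(1)=1$. The piecewise linear interpolant of $g$ at the values of $P_0$ is a mixture of functions $\min\{1,t/\tau\}$ with $0<\tau\le1$.

Like the greedy algorithm of [15], our algorithms read only the budget and the table of distances. Excluding the trivial case $d=0$, we rescale the acts so that the largest distance is one. An *instance* for a family $\mathcal C$ of credal sets consists of $k$ and a symmetric, non-negative, rational table with zero diagonal. This table must lie entrywise within $2^{-n}$ of the distances produced by some $\mathcal P\in\mathcal C$ and some $A$. The tolerance accommodates irrational distances and changes $MS$ by at most $n^22^{-n}$. State spaces may vary within $\mathcal C$.

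An algorithm has *ratio* $c$ if it always returns $k$ acts whose value in the table is at least $c$ times the optimum. An *approximation scheme* gives, for each $\varepsilon>0$, a polynomial-time algorithm of ratio $1-\varepsilon$. Our lower bounds assume the exponential time hypothesis (ETH), which says that 3-SAT has no subexponential-time algorithm.

**Lemma 1.** *Assume ETH, and fix a rational $c\in(0,1)$ and $\varepsilon>0$. No polynomial-time algorithm has ratio $c+\varepsilon$ on all tables with off-diagonal entries in $\{c,1\}$.*

*Proof.* By Manurangsi [14], ETH rules out distinguishing, in polynomial time, graphs with a $k$-clique from graphs in which every $k$ vertices span at most a fraction $n^{-1/(\log\log n)^{O(1)}}$ of their possible edges. Give distance $1$ to edges and $c$ to non-edges. The optimum is $\binom k2$ in the first case and at most $(c+o(1))\binom k2$ in the second. ∎

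## 3 Vacuity of a credal set

### 3.1 Definition

Under a precise probability, an event that is split into many parts has a part of small probability. Under the vacuous model, every non-empty part is as plausible as the whole. The next definition measures how closely a credal set can imitate the vacuous model, possibly inside a very unlikely event.

**Definition 2.** *The* vacuity *$v(\mathcal P)$ is the largest $q$ for which there are disjoint events $B_1,\dots,B_q$ such that*
$$\overline P(B_i)\ge\tfrac12\,\overline P(B_1\cup\dots\cup B_q)>0\quad\text{for all }i.$$

By merging events, the same condition can be met for every smaller $q$. We can now state the main result.

**Theorem 1.** *Let $\mathcal C$ be any family of pari-mutuel mixtures.*

1. *If $\sup_{\mathcal P\in\mathcal C}v(\mathcal P)<\infty$, then $D^k_{MS}$ has an approximation scheme on $\mathcal C$.*
2. *Otherwise, assuming ETH, no polynomial-time algorithm has ratio $1/2+\varepsilon$ on $\mathcal C$ for any $\varepsilon>0$, even when all acts are maximal.*

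### 3.2 Examples

*Example 1.* Table 1 applies Theorem 1 to six families. In each, $f\ge1$ and $\delta>0$ are fixed, while $m$ and the strictly positive probability $P_0$ vary. In the last two rows, $\delta<1$.

| Model | $\overline P(B)$ for $B\ne\emptyset$ | Vacuity | Best ratio |
|---|---|---|---|
| Focal sets of size at most $f$ | $\sum_{F\cap B\ne\emptyset}\lambda_F$ | $\le2f$ | $1-\varepsilon$ |
| Pari-mutuel | $\min\{1,(1+\delta)P_0(B)\}$ | $\le2+2\delta$ | $1-\varepsilon$ |
| Geometric possibility | $\max_{x_i\in B}2^{1-i}$ | $\le2$ | $1-\varepsilon$ |
| Harmonic possibility | $\max_{x_i\in B}1/i$ | $\ge m/2$ | $1/2$ |
| Linear-vacuous | $(1-\delta)P_0(B)+\delta$ | $\ge\lfloor\delta m\rfloor$ | $1/2$ |
| Total variation | $\min\{1,P_0(B)+\delta\}$ | $\ge\lfloor\delta m\rfloor$ | $1/2$ |

**Table 1.** Vacuity and approximability of some common models, assuming ETH.

For the first two rows, $\sum_i\overline P(B_i)$ is at most $f$ times, respectively $1+\delta$ times, the upper probability of the disjoint union. For a possibility distribution, the vacuity is the largest number of states whose possibilities lie in one interval $[t/2,t]$ with $t>0$. For the last two rows, take the $\lfloor\delta m\rfloor$ least likely states. Each has upper probability at least $\delta$, and their union has at most $2\delta$.

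For distorted probabilities, the criterion can be read from $g$ near zero.

**Corollary 1.** *Fix $g$, and let $\mathcal C$ consist of all models $g\circ P_0$. The first case of Theorem 1 applies if $\liminf_{t\downarrow0}g(2t)/g(t)>1$, and the second applies otherwise.*

*Proof.* Suppose that the lower limit is one. For any $q\ge2$, concavity gives
$$g(qt)\le g(t)+(q-1)\bigl(g(2t)-g(t)\bigr)\le2g(t)$$
for a suitable $t<1/q$. A model with $q$ states of mass $t$ then has vacuity at least $q$.

Otherwise, there are $c>1$ and $t_0\in(0,1/2]$ with $g(2t)\ge cg(t)$ for $t\le t_0$. Choose $r$ with $c^r>2$. If an event $U$ is split into at least $2^r/t_0$ parts, some part has mass $t$ with $2^rt\le t_0P_0(U)$. Its upper probability is $g(t)\le c^{-r}g(2^rt)\le c^{-r}\overline P(U)$. So the vacuity is less than $2^r/t_0$. ∎

### 3.3 On some properties of $v(\mathcal P)$

The constant $1/2$ in Definition 2 plays no special role, as the following version of James's blocking argument [12] shows. Parts of a partition are allowed to be empty.

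**Lemma 2.** *Let $\theta\in(0,1)$. Suppose that, whenever $\overline P(U)>0$, every partition of $U$ into $q$ parts has a part of upper probability less than $\theta\overline P(U)$. Then every partition of such a $U$ into $q^r$ parts, $r\ge1$, has a part of upper probability less than $\theta^r\overline P(U)$.*

*Proof.* Group the parts into $q$ blocks of $q^{r-1}$ parts. Some block has upper probability less than $\theta\overline P(U)$. If that value is zero or $r=1$, we are done. Otherwise, apply induction to this block. ∎

The next property uses the form (1). For belief functions of bounded vacuity, it says that focal sets meeting an event in many states contribute little to its plausibility, even if the focal sets themselves are large.

**Lemma 3.** *Let $\mathcal P$ be a pari-mutuel mixture with $v(\mathcal P)\le V$. Let $r\ge1$ and $M:=8(V+1)^{2r}$. For every event $B$,*
$$\sum_{j\,:\,\nu_j(B)\ge M}\lambda_j\le2^{1-r}\,\overline P(B).$$

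*Proof.* We may assume $\overline P(B)>0$. Let $W$ denote the left side, and put $q:=(V+1)^r$. Assign each state of $B$ independently and uniformly to one of $B_1,\dots,B_q$.

Suppose that $\nu_j(B)\ge M$. Then $\nu_j(B_i)$ has mean $e\ge8q$. Its variance is at most $e$, because $\nu_j(x)\le1$. By Chebyshev's inequality,
$$\Pr\bigl(\nu_j(B_i)<1\bigr)\le\frac{e}{(e/2)^2}\le\frac1{2q}.$$
So, with probability at least $1/2$, we have $\nu_j(B_i)\ge1$ for all $i$.

By averaging, some partition has this property for a set of indices $j$ of total weight at least $W/2$. Every part of that partition has upper probability at least $W/2$. On the other hand, Lemma 2 with $V+1$ parts and $\theta=1/2$ gives a part of upper probability less than $2^{-r}\overline P(B)$. ∎

## 4 Families of unbounded vacuity

When vacuity is unbounded, the classical Fréchet embedding reproduces every finite metric. No assumption on the form of the credal sets is needed.

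**Theorem 2.** *Let $\mathcal C$ be any family of credal sets with unbounded vacuity, let $\rho$ be a metric on $\{1,\dots,n\}$, and let $0<\eta<1/2$. There are $\mathcal P\in\mathcal C$ and acts $a_1,\dots,a_n$, all maximal, such that*
$$(1-\eta)\rho(i,j)\le d(a_i,a_j)\le\rho(i,j)\quad\text{for all }i,j.$$

*Proof.* Choose $r$ with $(1-\eta)^r\le1/2$, and $\mathcal P\in\mathcal C$ with $v(\mathcal P)\ge n^r$. By the contrapositive of Lemma 2, there are disjoint events $B_1,\dots,B_n$ with union $U$ such that $\overline P(B_i)\ge(1-\eta)\overline P(U)>0$. Define
$$a_i:=-\frac1{\overline P(U)}\sum_{l=1}^n\rho(i,l)\,1_{B_l}.$$
The act $a_i-a_j$ vanishes outside $U$. By the triangle inequality, its absolute value is at most $\rho(i,j)/\overline P(U)$, and the act equals this bound on $B_i$. This proves both inequalities.

Next, choose $p\in\mathcal P$ attaining $\overline P(B_i)$. It gives $U\setminus B_i$ probability at most $\eta\overline P(U)$. Hence $\mathbb E_p(a_i-a_j)\ge(1-2\eta)\rho(i,j)>0$ for every $j\ne i$, and $a_i$ is maximal. ∎

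Every table with off-diagonal entries in $\{1/2,1\}$ is a metric. If its largest entry is one, then taking $\eta$ small enough in Theorem 2 makes it an instance for $\mathcal C$. The second part of Theorem 1 therefore follows from Lemma 1.

For the last three rows of Table 1 and any fixed $\eta$, the construction needs only $O(n)$ states, with singleton events $B_i$ and uniform $P_0$. For these models with rational parameters, the lower bound thus also holds when the acts and the credal set are given explicitly.

## 5 Families of bounded vacuity

### 5.1 Approximating the distance by an inner product

For $K\colon A\times A\to\mathbb R$, write $\gamma_2(K)\le R$ if there are maps $\Phi,\Psi$ from $A$ to a Hilbert space such that
$$K(a,b)=\langle\Phi(a),\Psi(b)\rangle,\qquad|\Phi(a)|_2^2\le R,\qquad|\Psi(b)|_2^2\le R.$$
This is the usual factorisation norm [13]. It is homogeneous, and direct sums show that it is subadditive. If $K$ depends on only one of its arguments, then $\gamma_2(K)\le\max|K|$.

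**Theorem 3.** *For every integer $V\ge1$ and every $\varepsilon>0$, there is a number $R(V,\varepsilon)$ with the following property. Let $\mathcal P$ be a pari-mutuel mixture with $v(\mathcal P)\le V$, and let $A$ be a finite set of acts with $\|a\|\le1$ for all $a\in A$. Then some $K$ satisfies*
$$\gamma_2(K)\le R(V,\varepsilon)\quad\text{and}\quad|K(a,b)-d(a,b)|\le\varepsilon\ \text{ for all }a,b\in A.$$

*Proof.* Fix an integer $L\ge\max\{4,12/\varepsilon\}$, choose $r$ with $2^{1-r}\le L^{-2}$, and let $M$ be as in Lemma 3. These numbers depend only on $V$ and $\varepsilon$.

*Step 1: rounding the acts at each level.* For $t>0$, let $a_t(x)$ be $La(x)/t$ rounded towards zero to an integer. Put
$$G_t(a,b):=\{x:|a_t(x)-b_t(x)|>L\}.$$
Each rounding error is less than one, so
$$\{|a-b|>(1+2/L)t\}\subseteq G_t(a,b)\subseteq\{|a-b|>(1-2/L)t\}.$$

Let $\mu$ be the measure on pairs $(j,t)$ given by $\int f\,d\mu=\sum_j\lambda_j\int_0^\infty f(j,t)\,dt$. Define the following functions of $(j,t)$:
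$$u_{ab}:=\nu_j(G_t(a,b)),\qquad w_a:=\nu_j(a_t\ne0),\qquad\chi_a:=1[w_a<M].$$
Note that $0\le u_{ab}\le w_a+w_b$. By (1) and (2), the integral $\int\min\{1,u_{ab}\}\,d\mu$ lies between $d(a,b)/(1+2/L)$ and $d(a,b)/(1-2/L)$. Since $d(a,b)\le2$,
$$\Bigl|\int\min\{1,u_{ab}\}\,d\mu-d(a,b)\Bigr|\le8/L.\tag{3}$$

*Step 2: using vacuity.* We have $a_t(x)\ne0$ exactly when $L|a(x)|\ge t$. Therefore
$$\int\min\{1,w_a\}\,d\mu=\int_0^\infty\overline P(a_t\ne0)\,dt=L\|a\|\le L.$$
Applying Lemma 3 to each event $\{a_t\ne0\}$ and integrating over $t$ gives
$$\int(1-\chi_a)\,d\mu\le2^{1-r}L\le1/L.\tag{4}$$
For every integer $e\ge1$, we also have $\chi_aw_a^e\le M^e\min\{1,w_a\}$. Hence
$$\int\chi_aw_a^e\,d\mu\le M^eL.\tag{5}$$

*Step 3: replacing the minimum by a polynomial.* The function $\min\{1,u\}/u$ extends continuously to $[0,2M]$. By the Weierstrass theorem, there is a polynomial $h$, depending only on $L$ and $M$, such that $h(0)=0$ and
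$$|h(u)-\min\{1,u\}|\le\frac{u}{ML^2}\qquad(0\le u\le2M).$$
Define
$$K(a,b):=\int\chi_a\chi_b\,h(u_{ab})\,d\mu.$$
By (4), inserting the factor $\chi_a\chi_b$ changes the integral in (3) by at most $2/L$. Where this factor is non-zero, we have $u_{ab}\le w_a+w_b<2M$. So, by (5), replacing the minimum by $h$ changes the integral by at most another $2/L$. Thus $|K-d|\le12/L\le\varepsilon$.

*Step 4: factorising $K$.* Let $(\mathbf e_i)$ be the standard basis of $\ell_2(\mathbb Z)$. Define vectors in $\mathbb R^2\oplus\ell_2(\mathbb Z)$ by $\varphi(0)=\psi(0)=0$ and, for $i\ne0$,
$$\varphi(i):=\bigl(1[|i|\le L],\ 1,\ \mathbf e_i\bigr),\qquad\psi(i):=\Bigl(1,\ -1[|i|>L],\ -\sum_{|l|\le L}\mathbf e_{i+l}\Bigr).$$
Their squared norms are at most $2L+3\le3L$. For all integers $i,i'$,
$$1[|i-i'|>L]=1[|i|>L]+1[|i'|>L]+\langle\varphi(i),\psi(i')\rangle.$$
This is immediate if $i$ or $i'$ is zero. Otherwise, it holds because the inner product equals $1[|i|\le L]-1[|i'|>L]-1[|i-i'|\le L]$.

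Substitute $i=a_t(x)$ and $i'=b_t(x)$, and sum against $\nu_j$. We obtain
$$u_{ab}=y_a+y_b+\langle\Phi_a,\Psi_b\rangle,$$
where
$$y_a:=\nu_j(|a_t|>L),\qquad\Phi_a:=\bigl(\sqrt{\nu_j(x)}\,\varphi(a_t(x))\bigr)_{x\in\mathcal X},$$
and $\Psi_b$ is defined in the same way from $\psi$. Since $\varphi(0)=\psi(0)=0$,
$$0\le y_a\le w_a,\qquad|\Phi_a|_2^2\le3Lw_a,\qquad|\Psi_b|_2^2\le3Lw_b.\tag{6}$$

Expanding $h$ writes $K$ as a finite linear combination, determined by $h$ alone, of the functions
$$K_{\alpha\beta\kappa}(a,b):=\int\chi_a\chi_b\,y_a^\alpha y_b^\beta\langle\Phi_a,\Psi_b\rangle^\kappa\,d\mu,\qquad\alpha+\beta+\kappa\ge1.$$
It remains to bound $\gamma_2$ for each of them.

Suppose first that $\alpha+\kappa\ge1$ and $\beta+\kappa\ge1$. Then $K_{\alpha\beta\kappa}(a,b)$ is the inner product, in a vector-valued space $L^2(\mu)$, of
$$\chi_ay_a^\alpha\,\Phi_a^{\otimes\kappa}\quad\text{and}\quad\chi_by_b^\beta\,\Psi_b^{\otimes\kappa}.$$
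By (5) and (6), their squared norms are at most $(3L)^\kappa M^{2\alpha+\kappa}L$ and $(3L)^\kappa M^{2\beta+\kappa}L$.

Suppose next that $\beta=\kappa=0$, so that $\alpha\ge1$. Then
$$K_{\alpha00}(a,b)=\int\chi_ay_a^\alpha\,d\mu-\int\chi_ay_a^\alpha\,(1-\chi_b)\,d\mu.$$
The first term depends only on $a$ and is at most $M^\alpha L$. The second is an inner product of two functions whose squared norms are at most $M^{2\alpha}L$ and $1/L$, by (5) and (4). The case $\alpha=\kappa=0$ is symmetric.

All these bounds depend only on $V$ and $\varepsilon$, which proves the theorem. ∎

### 5.2 Computation

We now turn Theorem 3 into an algorithm by combining known ideas. We isolate distant acts as in [8, Theorem 5]. We then guess a small sample of an optimal set and solve a linear program, following work on dense and low-rank quadratic problems [1,2,4]. Finally, we round the solution by a variant of the procedure in [9].

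In this subsection, $d$ denotes the input table. For $z\in[0,1]^A$, put $Q(z):=\sum_{\{a,b\}\subseteq A}z_az_bd(a,b)$.

**Lemma 4.** *Given a rational $z\in[0,1]^A$ with $\sum_az_a=k$, one can find in polynomial time a set $S$ of size $k$ with $MS(S)\ge(1-6/\sqrt k)\,Q(z)$.*

*Proof.* Let $l:=\lceil\sqrt k\rceil$. While the number $f$ of fractional coordinates exceeds $l$, choose two of them minimising $z_az_bd(a,b)$. This term is at most $Q(z)/\binom f2$. The rest of $Q$ is affine when $z_a$ and $z_b$ vary with fixed sum. Move in a direction in which it does not decrease, until one of the two becomes an integer. As $f$ decreases at each step, the total relative loss is at most $\sum_{f>l}1/\binom f2=2/l$.

The support of the resulting vector $z$ has between $k$ and $k+l$ acts, and its value is at least $Q(z)$. Repeatedly delete an act with the smallest sum of distances to the others, until $k$ remain. Each deletion loses a fraction at most $2/k$. Finally, $2/l+2l/k\le6/\sqrt k$. ∎

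Let $N\subseteq A$, put $H:=A\setminus N$, and suppose that $k':=k-|H|\ge1$. For $T=(a_1,\dots,a_s)\in N^s$, put
$$\hat c(b):=\frac{k'}s\sum_{i=1}^sd(a_i,b).$$
Consider the following linear program in $z\in[0,1]^N$ and $e\ge0$:
$$\begin{aligned}\text{maximise}\quad&MS(H)+\sum_{b\in N}z_b\Bigl(\sum_{a\in H}d(a,b)+\frac{\hat c(b)}2\Bigr)-\frac{k'e}2\\ \text{subject to}\quad&\sum_{a\in N}z_a=k',\qquad\sum_{a\in N}z_ad(a,b)\ge\hat c(b)-e\quad(b\in N).\end{aligned}\tag{7}$$
It is feasible and bounded. If a feasible $z$ is extended by ones on $H$, the constraints show that $Q(z)$ is at least its objective value.

---

**Algorithm 1** Approximating $D^k_{MS}$

**Input:** table $d$, budget $k$, sample size $s$
**Output:** a set of $k$ acts

1. For all $o,o'\in A$, form $N:=\{a\in A:d(a,o)\le d(o',o)\}$.
2. For each such $N$ with $|A\setminus N|<k$, and each $T\in N^s$, solve (7).
3. Extend each solution by ones on $A\setminus N$, and round it by Lemma 4.
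4. Return the rounded set with the largest value of $MS$.

---

The algorithm solves at most $n^{s+2}$ linear programs. We now show that $s$ need not depend on $n$, $m$ or $k$.

*Proof of the first part of Theorem 1.* Let $V$ bound the vacuity, and let $0<\varepsilon<1$. Put
$$\eta:=\varepsilon/112,\qquad R:=R(V,\eta),\qquad s:=\lceil R^2/\eta^2\rceil.$$
Choose $k_0$ such that $6/\sqrt{k_0}\le\varepsilon/2$ and $n^22^{-n}\le\eta$ for all $n\ge k_0$. If $k<k_0$, we enumerate all sets of size $k$. Otherwise, we run Algorithm 1.

Let $O$ be an optimal set, and put $\Delta:=MS(O)/\binom k2$. Since $MS(O)\ge1/2$, we have $\Delta\ge n^{-2}$. So the table differs from the true distances by at most $2^{-n}\le\eta\Delta$, and it satisfies the triangle inequality up to $3\eta\Delta\le\Delta$.

Choose $o\in O$ with $\sum_{a\in O}d(a,o)\le(k-1)\Delta$. For $b\notin O$, exchanging $o$ for $b$ cannot improve $O$. Hence
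$$(k-1)\,d(b,o)\le\sum_{a\in O\setminus\{o\}}\bigl(d(b,a)+d(a,o)+\Delta\bigr)\le3(k-1)\Delta.$$
Thus $N:=\{a:d(a,o)\le3\Delta\}$ satisfies $A\setminus N\subseteq O\setminus\{o\}$. This set is tried by the algorithm, and $O':=O\cap N$ has $k'$ elements.

For $a\in N$, we have $\|a-o\|\le4\Delta$. Applying Theorem 3 to the acts $(a-o)/(4\Delta)$ gives vectors of squared norm at most $R$ such that
$$\bigl|d(a,b)-4\Delta\langle\Phi(a),\Psi(b)\rangle\bigr|\le5\eta\Delta\qquad(a,b\in N).$$

We now use Maurey's sampling argument (see [4]). Draw $s$ acts independently and uniformly from $O'$. The expected squared distance between the sample mean of $\Phi$ and its mean over $O'$ is at most $R/s$. Fix a sample $T$ meeting this bound. By the Cauchy–Schwarz inequality, for every $b\in N$,
$$\Bigl|\hat c(b)-\sum_{a\in O'}d(a,b)\Bigr|\le k'\Bigl(10\eta\Delta+\frac{4\Delta R}{\sqrt s}\Bigr)\le14\eta k'\Delta.$$
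So the indicator of $O'$, together with $e=14\eta k'\Delta$, is feasible in (7). Its objective value is at least
$$MS(O)-k'e\ge MS(O)-14\eta k^2\Delta\ge(1-56\eta)\,MS(O).$$
By Lemma 4, the algorithm returns a set of value at least $(1-\varepsilon/2)^2MS(O)\ge(1-\varepsilon)MS(O)$. ∎

## 6 On the scope of the dichotomy

### 6.1 Comparison with negative type

A distance is of *negative type* if $\sum_{a,b}c_ac_bd(a,b)\le0$ for every finitely supported $c$ with $\sum_ac_a=0$. The scheme of [9] applies to all such tables, even without the triangle inequality. The next result identifies the credal sets that it covers.

**Proposition 1.** *The distance $\overline{\mathbb E}(|a-b|)$ is of negative type on the set of all acts if and only if $\mathcal P$ is the credal set of a belief function whose focal sets have at most two states.*

*Proof.* We use the identity
$$|s+t|+|s-t|=2\max\{|s|,|t|\}.\tag{8}$$
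It shows that such a belief function gives an $\ell_1$ distance, which is of negative type.

Conversely, a finite-dimensional seminorm of negative type has the form $\|a\|=\int|\langle y,a\rangle|\,d\sigma(y)$ for a finite measure $\sigma$ on the unit sphere [7]. As $\|a\|$ depends only on $|a|$, we may average $\sigma$ so that it is invariant under changes of sign of the coordinates.

For every state $x$, we have $\|1+1_{\{x\}}\|=\|1\|+\|1_{\{x\}}\|$. Equality in the triangle inequality forces $y(x)\sum_{x'}y(x')\ge0$ for almost every $y$, and for all its changes of sign. If $y(x)\ne0$, making this coordinate negative and the others non-negative gives
$$|y(x)|\ge\tfrac12\sum_{x'}|y(x')|.$$
So $y$ has one non-zero coordinate, or two of equal magnitude. Averaging over signs and using (8), we find $\|a\|=\sum_{1\le|F|\le2}\lambda_F\max_F|a|$ with $\lambda_F\ge0$. Taking $a=1$ shows that the weights sum to one. The claim follows, as upper expectations of non-negative acts determine $\mathcal P$. ∎

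### 6.2 Monotonicity of finite order

A lower probability is *$r$-monotone* when its conjugate upper probability satisfies
$$\sum_{I\subseteq J}(-1)^{|I|+1}\,\overline P(B\cup I)\ge0\tag{9}$$
for all disjoint $B,J$ with $1\le|J|\le r$ [10]. Belief functions are the lower probabilities that are $r$-monotone for every $r$. One might hope that some finite order suffices for Theorem 1, but none does.

**Proposition 2.** *For every $r\ge2$, there is a family of $r$-monotone models of vacuity at most $2$ on which every ratio below $4/5$ is attainable in polynomial time, but which has no approximation scheme under ETH.*

*Proof.* Let $\tau:=4^{-r-1}$. For each graph with vertex set $\mathcal X$, define $\overline P(B):=c(B)/c(\mathcal X)$, where
$$c(B):=2|B|+1-2^{-|B|}+\tau\,1[B\text{ is an edge}].$$
Consider the sum (9) for $c$. The term $2|B|$ contributes $2$ or $0$, and the term $1-2^{-|B|}$ contributes $2^{-|B|-|J|}$. The last term contributes only if $|B|\le2$, and then at most $2^r\tau=2^{-r-2}$ in absolute value. So (9) holds.

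We also have $2|B|\le c(B)\le\frac52|B|$. If a non-empty event is split into three parts, one part therefore keeps at most $5/12$ of its upper probability. So the vacuity is at most $2$.

By (2), which holds for every 2-monotone model, the same bounds give $d'\le d\le\frac54d'$ for a multiple $d'$ of the $\ell_1$ distance. Tables of negative type are the tables of squared Euclidean distances. Semidefinite programming can therefore find, from the input alone, a table of negative type satisfying these inequalities up to $O(2^{-n})$. Applying the scheme of [9] to it, and enumerating when $n$ is small, gives ratio $4/5-\varepsilon$.

Finally, the distances between the acts $1_{\{x\}}$ are proportional to $19/4+\tau$ on edges and to $19/4$ on non-edges. By Lemma 1, no fixed ratio above $19/(19+4\tau)$ is attainable in polynomial time under ETH. ∎

## 7 Discussion and conclusion

We have classified all families of pari-mutuel mixtures by how well the metric-based budgeted rule can be approximated. Under ETH, either every ratio below one is attainable, or the greedy algorithm of [15] already has the best possible worst-case ratio. The second case occurs exactly when the family contains arbitrarily large, nearly vacuous submodels. These may lie inside very unlikely events, and removing dominated acts does not avoid them.

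The approximation scheme is of theoretical interest only, since the polynomial in Theorem 3 makes the sample size very large. It would be useful to find practical algorithms that beat the greedy ratio for particular models, such as the pari-mutuel model or belief functions with focal sets of size three. It would also be interesting to know whether vacuity affects the difficulty of the maximin regret rule of [16].
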